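# Limits of Sensor Selection for Transmitter Localization under Log-Distance Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately any choice of $B$ power sensors can localize a transmitter. We assume one transmitter of known power, equally likely to be in each of $m$ cells of a square grid, with log-distance path loss and i.i.d. Gaussian noise in dB. Sensors may be placed anywhere in the plane. Let $\kappa$ be the path-loss slope in units of the noise, and let $L=\max\{2,\ln(m/\kappa^2)\}$. For all $B\ge3$ and $\kappa\ge1$, the best probability of finding the correct cell is, up to absolute constants,
$$\min\Big\{1,\ \frac{\kappa^2B\sqrt{L\ln(1+B/L)}+\kappa BL}{m}\Big\}.$$
On fine grids with low noise, this order is attained by nested arrays, which beat every spread-out placement by an unbounded factor.

At a fixed accuracy level, however, selection has no asymptotic advantage. If $\kappa$ is fixed, $m\to\infty$ and $\kappa^2B\ln B/m\to\gamma\in(0,\infty)$, the best accuracy tends to $\operatorname{erf}(\sqrt{\pi\gamma}/4)^2$, and uniformly random sensors attain this limit.

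## I. INTRODUCTION

A spectrum monitoring system locates an unauthorized transmitter from the power received at distributed sensors. Each active sensor costs energy and bandwidth, so the system should use few of them. Bhattacharya et al. [1] formalize this as the Localization Sensor Selection (LSS) problem. Each candidate location is a hypothesis, and $B$ sensors are chosen to maximize the probability that the maximum a posteriori (MAP) rule returns the true one. They propose two greedy algorithms, GA and AGA, and report large gains over random selection and over a coverage heuristic [2].

This leaves open how much accuracy a budget can buy, and how much of it is due to selection. An approximation ratio does not answer these questions, because it compares an algorithm with an unknown optimum. The optimum depends on propagation. We determine it for the log-distance law, the standard model for received signal strength [3].

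**Our Contributions.** For one transmitter of known power, a uniform prior on a square grid, and log-distance readings with i.i.d. Gaussian noise, we prove the following.

1) We bound the accuracy of every set of $B\ge3$ sensors, for every grid size and every slope $\kappa\ge1$. The bound is tight up to an absolute constant when sensors can be placed freely (Theorem 1).
2) In the same range, we find the order of the best accuracy of placements whose sensors are at least $B^{-2}$ apart. They can lose a factor of order $\sqrt B/\ln B$ (Theorem 2).
3) For fixed $\kappa$ and a fixed target accuracy, we find the minimum budget as $m\to\infty$, including its leading constant. Uniformly random sensors achieve it (Theorem 3 and Corollary 1).

The limits are information-theoretic, so they apply to exhaustive search as well as to GA and AGA. They do not contradict the experiments of [1], which use small budgets and terrain-based or measured propagation.

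## II. BACKGROUND AND MOTIVATION

**Problem Setting.** We identify the plane with $\mathbb C$. The unit square is divided into $m$ square cells of side $h=m^{-1/2}$. The transmitter is uniformly distributed on the set $\mathcal G$ of cell centers. A *placement* $\mathbf T$ is a list of $B$ points of $\mathbb C\setminus\mathcal G$, possibly with repetitions.

Our upper bounds on accuracy hold for all placements, and hence for LSS with any set of available sensors. Our constructions concern the deployment version of LSS in [1], where all positions are available.

**Transmitter and Sensor Model.** With the transmitter at $z$, sensor $s$ reads $P-10\alpha\log_{10}|z-s|$ plus independent $N(0,\sigma^2)$ noise, where $P$, $\alpha$ and $\sigma$ are known. After normalization, the observation vector is Gaussian with identity covariance and mean
$$\mathbf p(z)=\big(\kappa\ln|z-s|\big)_{s\in\mathbf T},\qquad \kappa=\frac{10\alpha}{\sigma\ln10}.$$
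As in [1], $O_{\rm acc}(\mathbf T)$ is the probability that MAP returns the true cell. It is continuous in the sensor positions, so in upper bounds we may assume that the sensors are distinct.

**Accuracy as a Count.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^B$. For a set $\Omega$ of locations, define
$$\mathcal N(\Omega)=\int\sup_{z\in\Omega}\varphi(\mathbf x-\mathbf p(z))\,d\mathbf x .$$
Then $O_{\rm acc}(\mathbf T)=\mathcal N(\mathcal G)/m$. The function $\mathcal N$ is monotone and subadditive, and $\mathcal N(\Omega)\le|\Omega|$.

We say that $\mathbf T$ *resolves* a set $Z$ if some decision rule identifies each point of $Z$ with probability at least $0.99$. If $Z\subseteq\mathcal G$ is resolved, then $\mathcal N(\mathcal G)\ge0.99|Z|$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## III. LIMITS OF SENSOR SELECTION

In this section, we state the optimal accuracy and the lemmas behind it. We then compare the optimum with spread-out and random placements. All proofs are in the appendices.

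### A. Optimal Accuracy

Define
$$L=\max\{2,\ln(m/\kappa^2)\},\qquad \Lambda=\sqrt{L\ln(1+B/L)}.$$
Roughly, $L$ counts the length scales between the whole area and a patch of $\kappa^2$ cells.

**Theorem 1.** *In the model of §II, for all $B\ge3$, $\kappa\ge1$ and all grid sizes $m$,*
$$m\cdot\sup_{\mathbf T}O_{\rm acc}(\mathbf T)\ \asymp\ \min\{m,\ \kappa^2B\Lambda+\kappa BL\}.$$
*The largest number of cells that $B$ sensors can resolve has the same order.*

The term $\kappa BL$ counts locations that are so close to one sensor that their distance from it identifies them. The term $\kappa^2B\Lambda$ counts locations resolved in two dimensions. For $L\ge B$, the latter has order $\kappa^2B^{3/2}$, however fine the grid is.

### B. Bounding Every Placement

We split the area into squares that are small compared with their distance to the sensors, as in a Whitney decomposition [14].

For a dyadic subsquare $Q$ of the unit square, with side $r_Q$ and center $z_Q$, write $d_s=|z_Q-s|$. Call $Q$ *clear* if $d_s\ge4r_Q$ for all sensors $s$. Let $\mathcal W_L$ be the family of maximal clear squares with side at least $e^{-L/2}$. Put $w_s=(r_Q/d_s)^2$ and
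$$a_Q^2=\sum_s w_s,\qquad J_Q^2=\sum_{s,t}w_sw_t\frac{|s-t|^2}{(d_s+d_t)^2}.$$

**Lemma 1.** *Every clear square satisfies $\mathcal N(Q)\lesssim1+\kappa a_Q+\kappa^2J_Q$.*

The last factor in $J_Q^2$ reflects that two sensors close to each other measure almost the same direction. The next lemma is the main step.

**Lemma 2.** *For any $B\ge3$ distinct sensors and any real $L\ge2$,*
$$\sum_{Q\in\mathcal W_L}a_Q^2\lesssim BL,\qquad \sum_{Q\in\mathcal W_L}J_Q\lesssim B\sqrt{L\ln(1+B/L)}.$$

Using only the trace of the Fisher information amounts to the estimate $J_Q\le a_Q^2$, which gives $BL$. Lemma 2 shows that when $L\gg\ln B$, the sensors cannot supply strong information in two directions at every scale.

### C. Placements That Meet the Bound

Our building block is a regular array.

**Lemma 3.** *There is an absolute constant $K\ge20$ with the following property. For every $b\ge3$, $\kappa\ge1$ and square of side $r$, there are $b$ sensors outside $\mathcal G$ such that, in any set of cell centers in the square with pairwise distances at least $Kr/(\kappa\sqrt{b\ln b})$, each point is identified with probability at least $0.995$.*

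The *nested array* puts at least half of the sensors at one corner of the area. The rest form regular arrays for about $\min\{L,B\}$ squares that shrink geometrically toward that corner. The corner sensors measure range at all these scales at once, so each regular array has to supply only the bearing. Appendix D shows that this attains the term $\kappa^2B\Lambda$ on fine grids.

### D. Spread-Out Placements

Call a placement *spread out* if its sensors are pairwise at least $B^{-2}$ apart. This is a weak requirement. By a union bound, $B$ independent uniform points of the unit square satisfy it with probability at least $1-2/B^2$.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$m\cdot\sup_{\mathbf T\text{ spread out}}O_{\rm acc}(\mathbf T)\ \asymp\ \min\{m,\ \kappa^2B\ln B+\kappa BL\}.$$

Suppose that $\kappa\ge L\ge3\ln B$. Then the optimum exceeds the best spread-out placement by a factor of order $\Lambda/\ln B$. This factor has order $\sqrt{L/\ln B}$ when $L\le\sqrt B$, and order $\sqrt B/\ln B$ when $L\ge B$. In this regime even the optimum resolves only a small fraction of the grid.

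### E. Random Selection at a Fixed Accuracy

We now turn to budgets that give a constant accuracy. Here we obtain the exact limit.

**Theorem 3.** *In the model of §II, fix $\kappa>0$ and let $m\to\infty$ with $\kappa^2B\ln B/m\to\gamma\in(0,\infty)$. Then*
$$\sup_{\mathbf T}O_{\rm acc}(\mathbf T)\ \longrightarrow\ \operatorname{erf}\big(\sqrt{\pi\gamma}/4\big)^2 .$$
*For $B$ independent uniform sensors in the unit square, $O_{\rm acc}$ converges in probability to the same limit.*

The limit is continuous and strictly increasing in $\gamma$, and an extra sensor never hurts MAP. This gives the budget needed for a prescribed accuracy, which is the dual problem mentioned in [1].

**Corollary 1.** *For fixed $\kappa>0$ and $a\in(0,1)$, the least number of freely placed sensors that gives accuracy $a$ is, as $m\to\infty$,*
$$(1+o(1))\,\frac{16}{\pi}\big(\operatorname{erf}^{-1}\sqrt a\big)^2\,\frac{m}{\kappa^2\ln m}.$$

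Suppose the available sensors are independent and uniform, however numerous. Then a random subset of them is independent and uniform too. Thus, in the regime of Theorem 3, no selection algorithm improves on the Random baseline of [1] by more than $o(1)$ in expected accuracy.

### F. Generalizations

**Unknown Power.** If the power is random and independent of the location, revealing it can only help. All our upper bounds on accuracy therefore remain valid.

**Correlated Noise.** Adding independent noise cannot help MAP. Suppose the noise covariance has eigenvalues in $[\sigma_-^2,\sigma_+^2]$. Then our upper bounds apply with $\sigma=\sigma_-$, and our constructions apply with $\sigma=\sigma_+$, under the stated conditions on the resulting $\kappa$.

## IV. RELATED WORK

**Sensor Selection for Localization.** The closest work is [1], from which we take the problem and the objective. A coverage objective is used in [2], and a top-$p$ selection criterion in [8]. These works design and analyze selection rules. We know of no earlier determination of the optimal accuracy as a function of budget, grid size and noise.

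**Placement and Estimation Bounds.** Cramér–Rao bounds for signal-strength localization appear in [3]. They have been used to optimize sensor geometry for given target positions [4], [5]. Localization error in random networks is studied in [6], [7]. These analyses concern estimation error for prescribed targets or random deployments. Our bounds concern the probability of a correct decision over the whole area and cover all placements. The constructions also have to exclude confusion between distant locations.

**Counting Distinguishable Distributions.** The quantity $\mathcal N$ is Shtarkov's integral [9]. For Gaussians it is the Wills functional, and its connection with Gaussian suprema, used in Appendix A, is due to Vitale [11]; see also [12]. For a fixed regular model with vanishing noise, it is governed by the Fisher volume [10]. Here that volume is the area of the surface $\mathbf p(\mathbb C\setminus\mathbf T)$, a scaled amoeba of a complex line. Areas of planar amoebas are studied in [13]. Our contribution is the sharp order in $B$ and $L$, at finite noise. One counting step uses farthest-point ordering [15], in the spirit of well-separated pair decompositions [16].

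## V. CONCLUSION

For one transmitter on a uniform grid, under log-distance path loss with Gaussian noise, we have found the best accuracy of $B$ freely placed sensors up to constants, and its exact limit at a fixed accuracy level. Careful placement can increase the number of resolvable cells by an unbounded factor on very fine grids. It gives no first-order saving when the noise is fixed and a constant fraction of the cells must be found. We have not treated the distance-weighted error of [1] or terrain-dependent propagation.

# Appendix

## APPENDIX A: PROOF OF LEMMA 1

We use two standard facts.

- *Sudakov–Fernique inequality* [17]. If centered continuous Gaussian processes satisfy $\mathbb E(X_y-X_{y'})^2\le\mathbb E(Y_y-Y_{y'})^2$ for all $y,y'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Gaussian concentration* [18]. An $\ell$-Lipschitz function $S$ of a standard Gaussian vector satisfies $\mathbb Ee^{S}\le e^{\mathbb ES+\ell^2/2}$.

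**One small piece.** Let $f:[0,1]^2\to\mathbb R^B$ be 1-Lipschitz. We claim that
$$\int\sup_y\varphi(\mathbf x-f(y))\,d\mathbf x\le e^2. \tag{1}$$
Translate so that $f(0)=0$. The integral is at most $\mathbb Ee^S$, where $S=\sup_y\langle g,f(y)\rangle$ and $g$ is standard Gaussian. Comparison with the process $\langle g',y\rangle$, where $g'$ is standard Gaussian in $\mathbb R^2$, gives $\mathbb ES\le2/\sqrt{2\pi}<1$. Also, $S$ is $\sqrt2$-Lipschitz in $g$. This proves (1).

**Cutting a clear square.** Fix a sensor $c$ and use polar coordinates around it:
$$z(u,v)=c+(z_Q-c)\exp\big((u+iv)r_Q/d_c\big),\qquad |u|,|v|\le1.$$
Since $r_Q/d_c\le1/4$, this patch covers $Q$ and stays within $2r_Q$ of $z_Q$. On it, $|z-s|\asymp d_s$ for all $s$, and $|\partial_uz|=|\partial_vz|\lesssim r_Q$. Hence $\|\partial_u\mathbf p\|\lesssim\kappa a_Q$.

The vector $\partial_vz$ is perpendicular to $z-c$. The $v$-derivative of $\ln|z-s|$ therefore carries an extra factor $|\sin\angle szc|$. By the law of sines, this factor is at most $|s-c|/\max\{|z-s|,|z-c|\}$. Thus
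$$\|\partial_v\mathbf p\|\lesssim\kappa b_c,\qquad\text{where}\quad b_c^2=\sum_sw_s\frac{|s-c|^2}{(d_s+d_c)^2}\le a_Q^2 .$$

Cut the $(u,v)$ square into $O((1+\kappa a_Q)(1+\kappa b_c))$ rectangles, so that $\mathbf p$ is 1-Lipschitz on each after rescaling it to a unit square. By (1) and subadditivity,
$$\mathcal N(Q)\lesssim1+\kappa a_Q+\kappa^2a_Qb_c.$$
Finally, $\sum_cw_cb_c^2=J_Q^2$ and $\sum_cw_c=a_Q^2$, so some $c$ has $a_Qb_c\le J_Q$. $\square$

## APPENDIX B: PROOF OF LEMMA 2

All sums over $Q$ run over $\mathcal W_L$, whose squares have disjoint interiors. For a sensor $s$ and $r>0$, the squares with $d_s<2r$ lie within distance $3r$ of $s$. Comparing areas gives
$$\sum_{Q:\ r\le d_s<2r}w_s\lesssim1. \tag{2}$$
There are $O(L)$ dyadic ranges of $d_s$ below 1, and the squares with $d_s\ge1$ contribute at most 1 in total. Summing over $s$ gives $\sum_Qa_Q^2\lesssim BL$.

**Counting neighbors smoothly.** Put $\eta_{st}(r)=r/(r+|s-t|)$, and define
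$$n_s(r)=\sum_t\eta_{st},\qquad F_s(r)=\sum_t\eta_{st}^2,\qquad G_s(r)=\sum_t\eta_{st}^2(1-\eta_{st})^2 .$$
Both $n_s$ and $F_s$ increase from 1 to $B$. From $r\eta'=\eta(1-\eta)$ and the Cauchy–Schwarz inequality,
$$rn_s'=\sum_t\eta_{st}(1-\eta_{st}),\qquad rF_s'\ge2G_s,\qquad F_s\ge n_s^2/B. \tag{3}$$
When $r$ changes by a factor of at most 2, so do $\eta_{st}$ and $1-\eta_{st}$. Hence $F_s$, $G_s$ and $rn_s'$ change by bounded factors.

Fix $Q$. Since $d_t\le d_s+|s-t|$, we have $w_t\ge w_s\eta_{st}(d_s)^2$ for all $s,t$. If $d_s\le d_t$, then also $d_s+|s-t|\le3d_t$, and so $w_t\le9w_s\eta_{st}(d_s)^2$. Moreover, $|s-t|/(d_s+d_t)\le2(1-\eta_{st}(d_s))$. Assigning each pair in $J_Q^2$ to its nearer sensor, we get
$$J_Q^2\lesssim\sum_sw_s^2G_s(d_s),\qquad\text{and}\qquad w_sF_s(d_s)\le a_Q^2\ \text{ for all }s. \tag{4}$$

Let $M=\min\{L,B\}$. Call $s$ *crowded* for $Q$ if $n_s(d_s)>M$. Split the sum in (4) as $X_Q^2+Y_Q^2$, where $X_Q^2$ collects the crowded sensors. Then $J_Q\lesssim X_Q+Y_Q$.

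**Crowded sensors.** There are none if $M=B$. Otherwise, define $r_s$ by $n_s(r_s)=M$. By (2) and (3),
$$\sum_{Q:\ d_s>r_s}w_s\frac{G_s(d_s)}{F_s(d_s)}\lesssim\int_{r_s}^\infty\frac{G_s}{F_s}\frac{dr}{r}\le\frac12\ln\frac{B}{F_s(r_s)}\le\ln\frac BM .$$
By (4), $X_Q^2\le a_Q^2\sum_{s\text{ crowded}}w_sG_s(d_s)/F_s(d_s)$. The Cauchy–Schwarz inequality now gives
$$\sum_QX_Q\lesssim\sqrt{BL}\,\sqrt{B\ln(B/M)}. \tag{5}$$

**The other sensors.** For each $r\in2^{\mathbb Z}$, tile the plane by half-open squares of side $r$. Let $U$ range over the tiles, of all sizes, that contain a sensor. For a tile $U$ of side $r$, put
$$\Gamma_U=\sum_{s\in U,\ n_s(r)\le M}G_s(r),\qquad \theta_U=\max_{s\in U,\ t\ne s}\eta_{st}(r)\big(1-\eta_{st}(r)\big).$$

Group the terms of $Y_Q^2$ by the $r$ with $r\le d_s<2r$ and by the tile of side $r$ that contains $s$. Since the square root is subadditive, $Y_Q\lesssim\sum_U(r_Q/r)^2\sqrt{\Gamma_U}$, summed over the tiles that occur. The squares $Q$ for which a given $U$ occurs lie within $O(r)$ of $U$, so their total area is $O(r^2)$. Therefore $\sum_QY_Q\lesssim\sum_U\sqrt{\Gamma_U}$.

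For $s\in U$, (3) gives
$$G_s(r)\le\theta_U\,rn_s'(r)\lesssim\theta_U\big(n_s(r)-n_s(r/2)\big).$$
For each $s$, these differences telescope to at most $M$ over the scales with $n_s(r)\le M$. Thus $\sum_U\Gamma_U/\theta_U\lesssim BM$. We show below that
$$\sum_U\theta_U\lesssim B. \tag{6}$$
The Cauchy–Schwarz inequality then gives $\sum_QY_Q\lesssim B\sqrt M$. Together with (5), this proves the lemma, because
$$\sqrt M+\sqrt{L\ln(B/M)}\asymp\sqrt{L\ln(1+B/L)}.$$

**Proof of (6).** Order the sensors so that each one is as far as possible from the set of its predecessors. Let $\rho_u$ be this distance for sensor $u$, with $\rho_u=\infty$ for the first. These distances do not increase along the order. Hence, for any $\rho>0$, every sensor is at distance less than $\rho$ from some $u$ with $\rho_u\ge\rho$.

Let $U$ have side $r$, let $(s,t)$ attain $\theta_U$, and put $D=|s-t|$. Apply the last observation to $s$ and to $t$, with $\rho=D/4$. We obtain two distinct sensors less than $3D/2$ apart. The later of them, $u$, satisfies
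$$D/4\le\rho_u\le3D/2,\qquad |u-s|\le5D/4.$$
Charge $U$ to $u$. We have $\theta_U=rD/(r+D)^2\le4\min\{r/\rho_u,\rho_u/r\}$.

For fixed $u$ and $r$, only $O(1)$ tiles are charged:

- Tiles with $D\le r$ lie within $O(r)$ of $u$.
- If $D>r$, then by maximality no sensor is at a distance in $[r,D)$ from $s$. So the points $s$ of two such tiles are either less than $r$ apart or at least $2\rho_u/3$ apart. All these points lie within $5\rho_u$ of $u$. They are therefore covered by $O(1)$ discs of radius $r$, which meet $O(1)$ tiles.

Summing the geometric series over $r$, and then over $u$, proves (6). $\square$

## APPENDIX C: PROOF OF LEMMA 3

Differences of mean vectors are invariant under scaling and translation, so we work in the unit square. Take distinct points $z,z'$ in it, and put $\Delta=|z-z'|\le\sqrt2$.

Consider the cone with apex $z$, axis pointing away from $z'$, and half-angle $60^\circ$. For $s$ in this cone, projecting $s-z'$ onto the direction of $s-z$ gives $|z'-s|\ge|z-s|+\Delta/2$. Hence
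$$\ln\frac{|z'-s|}{|z-s|}\ge\ln\Big(1+\frac{\Delta}{2|z-s|}\Big). \tag{7}$$

We choose the sensors so that
$$\|\mathbf p(z)-\mathbf p(z')\|^2\gtrsim\kappa^2\min\{\Delta^2b\ln b,\ \sqrt b\}. \tag{8}$$

**Large $b$.** For $b$ above an absolute constant, use a regular $\lfloor\sqrt b\rfloor\times\lfloor\sqrt b\rfloor$ array filling $[-2,3]^2$. Let $\rho$ be a power of two with $\max\{b^{-1/4},\Delta/2\}\le\rho\le1$. The part of the cone with $\rho\le|z-s|<2\rho$ contains $\gtrsim b\rho^2$ sensors. By (7), they contribute $\gtrsim\kappa^2b\Delta^2$ in total.

If $\Delta\le b^{-1/4}$, there are $\gtrsim\ln b$ such values of $\rho$. Otherwise, $\rho=1$ alone contributes $\gtrsim\kappa^2\sqrt b$. This gives (8).

**Bounded $b$.** Use three corners of $[-2,3]^2$. For two of them, $s$ and $t$,
$$\big(|z-s|^2-|z'-s|^2\big)-\big(|z-t|^2-|z'-t|^2\big)=2\langle z-z',t-s\rangle .$$
So some squared distance changes by $\gtrsim\Delta$. All distances are $\asymp1$, and (8) follows.

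Both arguments tolerate a small translation of the sensors, which lets us avoid $\mathcal G$. Unused sensors are placed far away and far apart.

**Decoding.** Put $\nu=\kappa\sqrt{b\ln b}$. Since $\kappa^2\sqrt b\ge\sqrt\nu$, (8) gives $\|\mathbf p(z)-\mathbf p(z')\|^2\gtrsim\sqrt{\nu\Delta}$ whenever $\nu\Delta\ge1$.

When $z$ is true, the nearest-mean rule prefers $z'$ to $z$ with probability at most $\exp(-\|\mathbf p(z)-\mathbf p(z')\|^2/8)$. A $K/\nu$-separated set has $O(j^2)$ points at a distance in $[jK/\nu,(j+1)K/\nu)$ from $z$. The error probability is thus $\lesssim\sum_{j\ge1}j^2e^{-c\sqrt{jK}}$ for an absolute $c>0$. This is below $0.005$ for large $K$. $\square$

## APPENDIX D: PROOFS OF THEOREMS 1 AND 2

**Upper bound in Theorem 1.** Let $\delta=e^{-L/2}\le\kappa h$. A point not covered by $\mathcal W_L$ lies in a dyadic square of side in $[\delta,2\delta)$ that is not clear. It is therefore within $10\delta$ of a sensor. Only $O(\kappa^2B)$ cell centers are of this kind.

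If $Q\in\mathcal W_L$ is not the whole unit square, its parent is not clear. Then some sensor is within $O(r_Q)$ of $Q$, and so $a_Q\gtrsim1$. Hence
$$\sum_Q(1+\kappa a_Q)\lesssim\kappa\Big(1+\sum_Qa_Q^2\Big).$$
Lemmas 1 and 2 give $\mathcal N(\mathcal G)\lesssim\kappa^2B+\kappa BL+\kappa^2B\Lambda$. The first term is absorbed because $\Lambda\ge1$. Also $\mathcal N(\mathcal G)\le m$.

**Upper bound in Theorem 2.** It suffices to show that $\sum_QJ_Q\lesssim B\ln B$ for a spread-out placement. For squares of side at least $B^{-3}$, apply Lemma 2 with $6\ln B$ in place of $L$.

For a smaller square, let $c$ be the sensor nearest to its center. Every other sensor has $d_t\ge B^{-2}/2$. Since $a_Q^2\le B$,
$$J_Q^2\le2a_Q^2\sum_{t\ne c}w_t\lesssim B^6r_Q^2.$$
There are $O(B)$ squares of each size, because each is within $O(r_Q)$ of a sensor. The smaller squares thus contribute $O(B)$ in total.

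We now give three placements. Let $C_0$ be a sufficiently large absolute constant.

**Placement 1: a regular array.** Apply Lemma 3 to the unit square with $b=B$. The array is spread out. It resolves a subgrid with $\gtrsim\min\{m,\kappa^2B\ln B\}$ points.

If $L<C_0\ln B$, then $\kappa^2B\Lambda+\kappa BL\lesssim\kappa^2B\ln B$, and both theorems follow. From now on, assume that $L\ge C_0\ln B$. In particular, $h=e^{-L/2}/\kappa$.

**Placement 2: isolated sensors.** Put the sensors at $(q/(B+1),1/2)$ for $q=1,\dots,B$, shifted slightly if needed to avoid $\mathcal G$. This placement is spread out.

Directly above each sensor, mark the points at distances $\rho=e^{-L/4-jK/\kappa}$, for the integers $j\ge0$ with $\rho>2e^{-L/2}$. There are $\gtrsim\kappa L$ per sensor. Move each to its nearest cell center. This changes its log-distance to that sensor by at most $1/\kappa$.

At a marked point, the mean of its own sensor is below every other sensor's mean by at least $\kappa(L/4-\ln(4B+4))\ge L/8$. The smallest normalized reading therefore identifies that sensor, except with probability $Be^{-L^2/256}\le0.005$.

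The means for consecutive $j$ differ by at least $K-2\ge18$. So that sensor's reading identifies $j$, except with probability $0.005$. Thus $\gtrsim\kappa BL$ cells are resolved. Together with Placement 1, this completes Theorem 2.

**Placement 3: the nested array.** If $B<6$, then $\Lambda\le\sqrt B\lesssim1$ and the first two placements suffice. Otherwise, let
$$\ell=\lfloor\min\{L/4,B/6\}\rfloor\ge1,\qquad b=\lfloor B/(2\ell)\rfloor\ge3,\qquad \nu=\kappa\sqrt{b\ln b}.$$
For $j=0,\dots,\ell-1$, place the $b$ sensors of Lemma 3 for the square $[0,2^{-j}]^2$. Put the remaining sensors, at least $B/2$ of them, at the origin. Since $2^\ell\le e^{L/4}$ and $B\le e^{L/4}$,
$$h\le2^{-\ell}/(\kappa B)\le2^{-\ell}/\nu. \tag{9}$$

Take the radii $\rho_q=\exp(-qK/(\kappa\sqrt B))$, $q=0,1,\dots$, that exceed $2^{-\ell}$. There are $\gtrsim\ell\kappa\sqrt B$ of them.

For each $q$, define $j$ by $2^{-j-1}<\rho_q\le2^{-j}$. On the quarter circle of radius $\rho_q$ in the first quadrant, mark $\gtrsim\nu$ points with pairwise distances at least $3K2^{-j}/\nu$. Move each to the nearest cell center in $[0,2^{-j}]^2$, a displacement of at most $2h$. By (9), the points remain $K2^{-j}/\nu$ apart, and $\ln|z|$ changes by at most $4/(\kappa B)$.

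Decode in two steps.

1. The sensors at the origin estimate $\ln|z|$ with standard deviation at most $\sqrt2/(\kappa\sqrt B)$. Since $K\ge20$, this identifies $q$, except with probability $0.005$.
2. Given $q$, the $j$-th array identifies the marked point, except with probability $0.005$, by Lemma 3.

The number of resolved cells is therefore
$$\gtrsim\ell\kappa\sqrt B\cdot\kappa\sqrt{b\ln b}\ \asymp\ \kappa^2B\sqrt{\ell\ln(B/\ell)}\ \asymp\ \kappa^2B\Lambda .$$
The better of Placements 2 and 3 proves the lower bound in Theorem 1. All three constructions exhibit resolved sets, and every resolved set of cells has size at most $\mathcal N(\mathcal G)/0.99$. This gives the last statement of Theorem 1. $\square$

## APPENDIX E: PROOF OF THEOREM 3

Here, constants in $O(\cdot)$ may depend on $\kappa$ and $\gamma$. Let $\omega=(\ln m)^{1/4}$. The assumptions give $\ln B\sim\ln m$ and $Bh^2=O(1/\ln m)$.

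Define
$$\Psi(\tau)=\operatorname{erf}(\sqrt\tau/4)^2=1-\frac4\pi\int_0^{\pi/4}\exp\Big(-\frac{\tau}{16\cos^2\theta}\Big)d\theta .$$
Both expressions give the standard Gaussian measure of a centered square of side $\sqrt{\tau/2}$. Thus $\Psi(\tau)$ is the success probability of the nearest-mean rule on a square lattice with that spacing. The second expression shows that $\Psi$ is increasing and concave. The claimed limit is $\Psi(\pi\gamma)$.

**Local structure.** Let $z$ be at distance at least $\omega h$ from all sensors. Let $A_z$ be the $B\times2$ matrix with rows $\kappa h(z-s)/|z-s|^2$. The eigenvalues of $A_z^{\mathsf T}A_z$ are $(\tau\pm\beta)/2$, where
$$\tau(z)=\kappa^2h^2\sum_s|z-s|^{-2},\qquad \beta(z)=\kappa^2h^2\Big|\sum_s(z-s)^{-2}\Big| .$$
We have $\big|\ln|1+\zeta|-\operatorname{Re}\zeta\big|\le|\zeta|^2$ for $|\zeta|\le1/2$. Hence, for $|y|\le\omega/2$,
$$\|\mathbf p(z+hy)-\mathbf p(z)-A_zy\|\le|y|^2\sqrt{\tau(z)}/\omega. \tag{10}$$

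Suppose that $\tau(z)\le\omega$ and $\beta(z)=o(1)$. Then both singular values of $A_z$ are within $o(1)$ of $\sqrt{\tau(z)/2}$. By (10), for any fixed $k$, the means of the cells within $2kh$ of $z$ are within $o(1)$ of the corresponding points of a square lattice with this spacing.

**Upper bound.** Fix any placement. Let $V$ be the set of points of the unit square at distance at least $\omega h$ from all sensors. Its complement in the square has area at most $\pi\omega^2h^2B=o(1)$. Integrating in polar coordinates around each sensor,
$$\int_V\tau\le\kappa^2h^2B\big(\pi\ln m+O(1)\big)=\pi\gamma+o(1). \tag{11}$$
By Markov's inequality, $\tau\le\omega$ on all but $o(1)$ of $V$.

To control $\beta$, we use the Calderón–Zygmund weak-type inequality [14, Ch. II]. For bounded, compactly supported $f$ and $\lambda>0$,
$$\operatorname{area}\Big\{z:\Big|\,\mathrm{p.v.}\!\int\frac{f(w)}{(z-w)^2}\,d^2w\Big|>\lambda\Big\}\lesssim\frac{\|f\|_1}{\lambda}.$$
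Let $f$ be the sum of the uniform probability densities on the discs of radius $h$ around the sensors. By the mean value property, the integral equals $\sum_s(z-s)^{-2}$ on $V$. Hence the part of $V$ where $\beta>1/\omega$ has area $O(\omega h^2B)=o(1)$.

Call $z\in V$ *regular* if $\tau(z)\le\omega$ and $\beta(z)\le1/\omega$. We have shown that the regular points have area $1-o(1)$, uniformly over placements.

Fix $k$, and tile all but an $o(1)$ fraction of the cells by $k\times k$ blocks. Let $\Omega_z$ be the set of cell centers in the block containing $z$. An exact $k\times k$ square lattice of spacing $\sqrt{\tau/2}$ has MAP accuracy at most $\Psi(\tau)+4/k$, where $4/k$ accounts for its boundary. Moving all means by $o(1)$ changes each distribution by $o(1)$ in total variation. So, for regular $z$ in a block,
$$\mathcal N(\Omega_z)/k^2\le\Psi(\tau(z))+4/k+o(1).$$
For other $z$, the left side is at most 1. By subadditivity, Jensen's inequality and (11),
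$$O_{\rm acc}(\mathbf T)\le\int_V\Psi(\tau)+\frac4k+o(1)\le\Psi(\pi\gamma)+\frac4k+o(1).$$
Now let $k\to\infty$.

**Random sensors: nearby cells.** Fix $\varepsilon\in(0,1/2)$ and $k\ge1$. Let the true cell center $z$ be at distance at least $\varepsilon$ from the boundary. The following estimates are uniform in such $z$.

With probability $1-o(1)$, no sensor is within $\omega h$ of $z$. If we drop such sensors from $A_z^{\mathsf T}A_z$, its expectation is
$$\kappa^2h^2B\Big(\pi\ln\frac{\varepsilon}{\omega h}\,I+O_\varepsilon(1)\Big)\longrightarrow\frac{\pi\gamma}{2}I.$$
Each entry has variance $O(Bh^4(\omega h)^{-2})=o(1)$. Thus $\tau(z)\to\pi\gamma$ and $\beta(z)\to0$ in probability. By (10), the probability that MAP prefers $z$ to every other cell within distance $kh$ tends to $\Psi(\pi\gamma)$.

**Random sensors: distant cells.** Let $z'$ be a cell center with $\Delta=|z-z'|>kh$. Averaged over the sensors, the probability that $z'$ is preferred to $z$ is at most $(1-q)^B\le e^{-Bq}$, where
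$$q=\mathbb E_s\Big[1-\exp\Big(-\frac{\kappa^2}{8}\ln^2\frac{|z'-s|}{|z-s|}\Big)\Big].$$
We bound $q$ using the cone in (7). Below, $c>0$ depends only on $\kappa,\gamma,\varepsilon$, and $m$ is large.

- If $\Delta\le m^{-1/4}$, integrate over the part of the cone with $\Delta\le|z-s|\le\varepsilon$. This gives $q\ge c\Delta^2\ln m$, and so $Bq\ge c(\Delta/h)^2$ after decreasing $c$.
- If $\Delta>m^{-1/4}$, the part of the cone within distance $\varepsilon$ of $z$ gives $q\ge c\Delta^2\ge c/\sqrt m$.

The probability that some distant cell is preferred to $z$ is therefore at most
$$\sum_{y\in\mathbb Z^2,\ |y|>k}e^{-c|y|^2}+m\,e^{-cB/\sqrt m}.$$

Let $m\to\infty$, then $k\to\infty$, and then $\varepsilon\to0$. We obtain $\liminf\mathbb E\,O_{\rm acc}\ge\Psi(\pi\gamma)$. Every placement has accuracy at most $\Psi(\pi\gamma)+o(1)$. Hence the supremum converges to $\Psi(\pi\gamma)$, and the accuracy of random sensors converges to it in probability. $\square$
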